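# Random projections on a hypersurface: a Hilbert–Schmidt criterion for Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract**

One random projection decides whether a distribution on a Hilbert space is Gaussian, provided the direction has a dissipative law. We ask whether this remains true when the direction must satisfy one homogeneous polynomial equation $p(h)=0$ and is otherwise dissipative. In finite dimension it never does. In infinite dimension we give the exact answer for every continuous irreducible $p$ that takes both signs and has degree 3 or at least 5. A non-degenerate Gaussian law is determined, among all Borel laws, if and only if $p$ is not Hilbert–Schmidt with respect to its covariance. Gaussianity is determined if and only if $p$ is not Hilbert–Schmidt with respect to any covariance. Examples show that both criteria are false in degrees 2 and 4. We also obtain a law of directions that determines Gaussianity without being probability determining.

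*Key words:* Random projections, Cramér–Wold theorem, Gaussian measures, Hilbert–Schmidt polynomials, goodness-of-fit tests.

## 1 Introduction

A random projection test replaces an observation $Y$ in a Hilbert space $\mathbb H$ by the number $\langle Y,h\rangle$, where $h$ is drawn from a law $\mu$. The test can be consistent only if the directions that hide an alternative form a $\mu$-null set. This paper studies how degenerate $\mu$ can be when the null hypothesis is Gaussianity.

Let $P_h$ be the projection of a law $P$ along $h$, and let $\mathbb E(P,Q)=\{h:P_h=Q_h\}$. Cuesta-Albertos, del Barrio, Fraiman and Matrán [2] call $\mu$ *probability determining* if $\mu[\mathbb E(P,Q)]>0$ forces $Q=P$ whenever $P$ is determined by its moments. They call $\mu$ *dissipative* if, in some orthonormal basis, every tail of the coordinate sequence is almost surely non-zero and the preceding coordinates have a conditional density given that tail. They show that dissipative laws are probability determining, and they prove the following.

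**Theorem 1.1** ([2], Theorem 3.6) *Suppose that $\mu$ is dissipative and that $\langle Y,h\rangle$ is Gaussian for all $h$ in a set of positive $\mu$-measure. Then $Y$ is Gaussian.*

We say that $\mu$ *determines Gaussianity* when this implication holds for every $Y$.

In $\mathbb R^d$ the limit of such results is known. Cuesta-Albertos, Fraiman and Ransford [3] proved, under Carleman's condition on $P$, that $\mathbb E(P,Q)$ lies in a projective hypersurface unless $P=Q$. Conversely, for every such hypersurface there is a non-Gaussian law whose projections along it are all Gaussian. This follows from Theorem 2.2 of Manjunath and Parthasarathy [8]; see also [6] and [13]. Hence a law on $\mathbb R^d$ that charges a hypersurface never determines Gaussianity. In infinite dimension, the later work known to us gives further sufficient conditions, for Gaussian directions in Banach spaces [4] and for mixtures of Gaussian laws of directions [10].

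We take the first step beyond dissipativity: one coordinate of the direction is computed from the others by solving $p(h)=0$. Here $p$ is a *form* of degree $n$, that is, a continuous homogeneous polynomial. Given a covariance operator $\Sigma$ (positive and of trace class), we say that $p$ is *$\Sigma$-Hilbert–Schmidt* if

$$p(h)=\langle K,(\Sigma^{1/2}h)^{\otimes n}\rangle,\qquad h\in\mathbb H, \tag{1}$$

for some $K$ in the Hilbert tensor power $\mathbb H^{\otimes n}$.

Suppose that $p$ is irreducible, takes both signs, and has degree $n=3$ or $n\ge5$. We show that (1) is then the only obstruction. One projection determines a non-degenerate Gaussian law with covariance $\Sigma$ exactly when (1) fails (Theorem 3.3). It determines Gaussianity exactly when (1) fails for every $\Sigma$ (Theorem 3.4). No further structure is assumed of $p$, and nothing is assumed of the competing law. For instance, directions in $\ell^2$ drawn from the cone

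$$h_1^3=h_2\sum_{j\ge3}j^{-\alpha}h_j^2,\qquad \alpha>1,$$

determine Gaussianity if and only if $\alpha\le3/2$, although their law is never probability determining. Degrees 2 and 4 are true exceptions (Example 3.7), and we have no complete criterion for quartics.

The idea of the proof is as follows. When (1) fails, there are polynomial statistics that tend to zero under the Gaussian law but on which the differential operator $p(\partial)$ acts non-trivially. Under a competing law they have a limit $\theta$, which satisfies identities of the type $E\exp(tX\pm t^a\theta)=\exp(t^2/2)$ as formal power series. If $a\ge3$, these force $\theta=0$, in the spirit of Marcinkiewicz's theorem [9]. The exponents that arise are $a=n$ and $a=n/2$, which explains the two exceptional degrees. The Hilbert–Schmidt condition recalls the Feldman–Hájek theorem (see [1]). Diagram expansions and contraction norms are standard in the theory of Wiener chaos [7], [11]; here they are used under an unknown law.

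Section 2 introduces the laws of directions. Section 3 contains the main results and examples, and Section 4 their consequence for testing. The proof of the main estimate is given in the Appendix.

Throughout, $\mathbb H$ is real, separable and infinite-dimensional. For an orthonormal basis $\{v_j\}$ we write $V_d=\operatorname{span}(v_1,\dots,v_d)$ and $V_\infty=\bigcup_dV_d$. A form is *irreducible* if it is not a product of two forms of positive degree, and *indefinite* if it takes both signs. Its zero set is $C_p$. Point masses count as Gaussian, and $\|\cdot\|_k$ is the $L^k$ norm.

On a Euclidean space, a form $\tau$ of degree $j$ is identified with its symmetric tensor, and $|\cdot|$ denotes the Hilbert–Schmidt norm of tensors. Let $Z$ be a standard Gaussian vector with density $\varphi$. The Hermite polynomial $H_\tau$ is defined by $\tau(-\partial)\varphi=H_\tau\varphi$. Its leading term is $\tau$, the map $\tau\mapsto H_\tau$ commutes with differentiation, and $EH_\tau(Z)^2=j!\,|\tau|^2$. For polynomials $T$ of bounded degree,

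$$\|T(Z)\|_k\le C_k\|T(Z)\|_2,\qquad E|\nabla^lT(Z)|^2\le C\,ET(Z)^2, \tag{2}$$

with constants independent of the dimension; see [7].

## 2 Random directions on a hypersurface

We start with two algebraic facts. The first is classical.

**Lemma 2.1** *Let $p$ be an irreducible form on a Euclidean space, and let the polynomial $f$ vanish on a set $A\subset C_p$. Then $p$ divides $f$ in either of the following cases:*

*(a) for some $e$ with $p(e)\ne0$, the projection of $A$ on $e^\perp$ is not Lebesgue-null;*

*(b) $p$ is indefinite and $A=C_p$.*

*In particular, in both cases $A$ spans the space if $\deg p\ge2$.*

PROOF.- If $p$ does not divide $f$, their resultant with respect to the coordinate along $e$ is a non-zero polynomial on $e^\perp$. It vanishes on the projection of $A$, which proves (a). For (b), choose $x_\pm$ with $p(x_+)>0>p(x_-)$ and $p(x_+-x_-)\neq0$. Every small translate of the segment $[x_-,x_+]$ meets $C_p$, so (a) applies with $e=x_+-x_-$. □

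**Lemma 2.2** *If $p$ is an irreducible form on $\mathbb H$, then $p|_{V_d}$ is irreducible for all large $d$.*

PROOF.- Fix $d_0$ and $e\in V_{d_0}$ with $p(e)\ne0$. Irreducibility on a subspace containing $e$ passes to larger subspaces, so suppose that $p|_{V_d}$ is reducible for all $d\ge d_0$. For each $d$, its proper non-constant divisors $f$ with $f(e)=1$ form a finite non-empty set. Restriction maps each of these sets into the preceding one. König's lemma gives a factorization $p=fg$ on $V_\infty$.

For $\|h\|\le1$, the polynomial $t\mapsto f(te+h)$ is monic. Its roots are roots of $t\mapsto p(te+h)$, so they are bounded uniformly in $h$. Thus $f$ is bounded on the unit ball, and likewise $g$. Both extend to forms on $\mathbb H$, a contradiction. □

**Definition 2.3** *A Borel probability $\mu$ is* dissipative on $C_p$ *if $\mu(C_p)=1$ and there is an orthonormal basis $\{v_j\}$, with $p(v_1)\ne0$, such that the following holds for $U\sim\mu$ and every $d\ge2$. The projection $U_{V_d^\perp}$ is almost surely non-zero, and the conditional law of $(\langle U,v_2\rangle,\dots,\langle U,v_d\rangle)$ given $U_{V_d^\perp}$ is absolutely continuous.*

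Such laws exist for every indefinite $p$. Take $v_1$ proportional to $x_+-x_-$, as in Lemma 2.1. The set of $g\in v_1^\perp$ for which $p(g+tv_1)=0$ has a real root $t$ is closed and has interior points. Draw $g$ from a non-degenerate Gaussian law on $v_1^\perp$ conditioned on this set, and put $U=g+tv_1$ with $t$ the largest root. In odd degree no conditioning is needed.

**Proposition 2.4** *Let $p$ be irreducible of degree at least 2, and let $\mu$ be dissipative on $C_p$.*

*(a) If $\langle Y,h\rangle$ is Gaussian on a set of positive $\mu$-measure, then it has all moments for $h\in V_\infty$, and it is Gaussian for $h\in C_p\cap V_\infty$.*

*(b) If $P$ is Gaussian and $\mu[\mathbb E(P,Q)]>0$, then $C_p\cap V_\infty\subset\mathbb E(P,Q)$.*

PROOF.- We use the sectioning argument of Theorem 2.5 in [2]. For (a), let $A$ be the closed cone of all $h\in C_p$ for which $\langle Y,h\rangle$ is Gaussian. Its projection $A'$ on $v_1^\perp$ is closed, because $p(v_1)\ne0$.

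Let $d$ be large. Since $\mu(A)>0$, there is a non-zero $z\in V_d^\perp$ such that the section of $A'$ at $z$ has positive $(d-1)$-dimensional measure. By homogeneity, $A'\cap\operatorname{span}(v_2,\dots,v_d,z)$ has positive $d$-dimensional measure. The form $p$ is irreducible on $W=V_d+\mathbb Rz$, so Lemma 2.1(a) applies to $A\cap W$.

This set spans $W$, so the projection of $Y$ on $W$ has all moments. The cumulants of $\langle Y,h\rangle$ of order at least 3 are polynomials on $W$ that vanish on $A\cap W$. They therefore vanish on $C_p\cap W$, and (a) follows because normal laws are determined by their moments.

For (b), take $A=C_p\cap\mathbb E(P,Q)$ and use the differences of moments of all orders. □

## 3 Determination of Gaussian distributions

### 3.1 A fixed Gaussian law

We first construct the counterexamples. As in [3] and [8], the perturbation is obtained by applying $p(\partial)$ to a suitable function. The new point is a cut-off whose bounds do not depend on the dimension.

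**Proposition 3.1** *Let $P$ be a non-degenerate Gaussian law with covariance $\Sigma$. Let $p\ne0$ be a $\Sigma$-Hilbert–Schmidt form of degree $n\ge3$. Then there is a non-Gaussian law $Q$ such that $1/2\le dQ/dP\le3/2$ and $C_p\subset\mathbb E(P,Q)$.*

PROOF.- We may assume that $P$ is centered. Let $X\sim P$, and let $\xi_1,\xi_2,\dots$ be its standardized coordinates in an eigenbasis of $\Sigma$. Let $\tau_d$ be the restriction of $z\mapsto\langle K,z^{\otimes n}\rangle$ to the first $d$ coordinates, and put

$$H_d=H_{\tau_d},\qquad F_d=\sum_{j=0}^n|\nabla^jH_d|^2 .$$

By (2), $L=\sup_dEF_d(\xi)<\infty$. Choose a smooth $\psi$ with values in $[0,1]$, equal to 1 on $[0,2L]$ and to 0 on $[4L,\infty)$. Let $\chi_d=\psi(F_d)$. Markov's inequality gives $E\chi_d(\xi)\ge1/2$.

Leibniz's rule gives $\tau_d(-\partial)(\chi_d\varphi)=g_d\varphi$, where

$$g_d=\sum_{j=0}^n\frac{(-1)^j}{j!}\langle\nabla^j\chi_d,\nabla^jH_d\rangle .$$

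Since $F_d$ contains all the derivatives of $H_d$, the Cauchy–Schwarz inequality gives $|\nabla^lF_d|\le2^lF_d$. Hence all the tensors in the formula for $g_d$ are bounded on $\{F_d\le4L\}$, uniformly in $d$. Outside this set $g_d=0$. Thus $|g_d|\le C$ for all $d$.

Integration by parts yields

$$E[g_d(\xi)e^{i\langle z,\xi\rangle}]=i^n\tau_d(z)\,E[\chi_d(\xi)e^{i\langle z,\xi\rangle}],\qquad z\in\mathbb R^d.$$

Let $g$ and $\chi$ be weak limits in $L^2(P)$ along a subsequence. Then $|g|\le C$, $E\chi\ge1/2$, and

$$E[g\,e^{i\langle X,h\rangle}]=i^np(h)\,E[\chi\,e^{i\langle X,h\rangle}].$$

This holds first for $h$ with finitely many non-zero coordinates, and then for all $h$ by continuity. It shows that $Eg=0$ and $g\ne0$, and that $Q=(1+g/(2C))P$ has the same projections as $P$ along $C_p$. Since $n\ge3$, the laws $Q$ and $P$ have the same mean and covariance. As $Q\neq P$, the law $Q$ is not Gaussian. □

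The converse rests on the next theorem, which is proved in the Appendix.

**Theorem 3.2** *Let $V_\infty=\bigcup_dV_d$ be an increasing union of finite-dimensional spaces, with an arbitrary inner product and norm $|\cdot|$. Let $n=3$ or $n\ge5$. Suppose that $p:V_\infty\to\mathbb R$ is an irreducible indefinite form of degree $n$ on $V_d$ for all large $d$. Let $h\mapsto Y(h)$ be a linear map from $V_\infty$ to real random variables. Assume that $Y(h)\sim N(0,|h|^2)$ whenever $p(h)=0$, but not for every $h$. Then*

$$\sup_d\big|\,p|_{V_d}\big|<\infty\qquad\text{and}\qquad\sup_{|h|\le1}\|Y(h)\|_4<\infty .$$

Suppose that $|h|^2=\langle\Sigma h,h\rangle$ and that $p$ is continuous on $\mathbb H$. Then the first conclusion implies (1). Indeed, the tensors $K_d\in(\Sigma^{1/2}V_d)^{\otimes n}$ representing $p|_{V_d}$ are bounded, and each is the orthogonal projection of the next. Their limit $K$ satisfies (1) on $V_\infty$, and hence on $\mathbb H$.

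**Theorem 3.3** *Let $p$ be an irreducible indefinite form of degree 3 or at least 5, and let $\mu$ be dissipative on $C_p$. For a non-degenerate Gaussian law $P$ with covariance $\Sigma$, the following are equivalent:*

*(i) $p$ is not $\Sigma$-Hilbert–Schmidt;*

*(ii) every Borel law $Q$ with $\mu[\mathbb E(P,Q)]>0$ equals $P$;*

*(iii) every Borel law $Q$ with $C_p\subset\mathbb E(P,Q)$ equals $P$.*

PROOF.- Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 3.1. Suppose that $Q$ violates (ii). Translate both laws so that $P$ is centered, and let $Y\sim Q$. By Lemma 2.2 and Proposition 2.4(b), Theorem 3.2 applies with $Y(h)=\langle Y,h\rangle$ and $|h|^2=\langle\Sigma h,h\rangle$. Hence (i) fails. □

### 3.2 The Gaussian family

**Theorem 3.4** *Let $p$ and $\mu$ be as in Theorem 3.3. Then $\mu$ determines Gaussianity if and only if there is no covariance operator $\Sigma$ for which $p$ is $\Sigma$-Hilbert–Schmidt. If such a $\Sigma$ exists, some non-Gaussian law has the same projections as a non-degenerate Gaussian law along all of $C_p$.*

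PROOF.- If $\Sigma\le\Sigma'$, then $\Sigma^{1/2}=A\Sigma'^{1/2}$ for a contraction $A$, so (1) passes from $\Sigma$ to $\Sigma'$. Thus, if (1) holds, we may take $\Sigma$ injective and apply Proposition 3.1.

Conversely, suppose that a non-Gaussian $X$ has Gaussian projections on a set of positive $\mu$-measure. Put $Y=X-X'+G$, where $X'$ is a copy of $X$, $G$ is centered non-degenerate Gaussian, and the three are independent. By Proposition 2.4(a), $|h|^2=E\langle Y,h\rangle^2$ defines an inner product on $V_\infty$, and $\langle Y,h\rangle\sim N(0,|h|^2)$ on $C_p\cap V_\infty$.

For some $h\in V_\infty$, the variable $\langle X,h\rangle$ is not Gaussian. By Cramér's decomposition theorem, neither is $\langle Y,h\rangle$. So Theorem 3.2 applies.

Its second conclusion shows that $W_d=\sum_{j\le d}\langle Y,v_j\rangle^2$ satisfies $\|W_d\|_2\le C\,EW_d$. By the Paley–Zygmund inequality, the probability that $W_d\ge EW_d/2$ is bounded away from zero. Since $W_d\le\|Y\|^2<\infty$, we get $E\|Y\|^2<\infty$. Thus $Y$ has a trace-class covariance $\Sigma$, and the first conclusion of Theorem 3.2 gives (1). □

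### 3.3 Examples

We use two observations. First, directional derivatives of a $\Sigma$-Hilbert–Schmidt form are $\Sigma$-Hilbert–Schmidt. Second, a $\Sigma$-Hilbert–Schmidt quadratic form has operator $\Sigma^{1/2}K\Sigma^{1/2}$, a product of three Hilbert–Schmidt operators. By Hölder's inequality for Schatten classes, its eigenvalues belong to $\ell^{2/3}$.

**Example 3.5** Let $\mathbb H=\ell^2$, let $s_j>0$ be summable, and put

$$q(h)=\sum_{j\ge3}s_jh_j^2,\qquad p(h)=h_1^3-h_2\,q(h).$$

The form $p$ is irreducible, as is already seen on the first three coordinates. Let $\mu$ be the law of $U$, where the $U_j\sim N(0,j^{-2})$, $j\ge2$, are independent and $U_1=(U_2\,q(U))^{1/3}$. This law is dissipative on $C_p$.

Since $\partial_2p=-q$, condition (1) implies $\sum s_j^{2/3}<\infty$. Conversely, if this sum is finite, (1) holds with $\Sigma=\operatorname{diag}(1,1,s_3^{2/3},s_4^{2/3},\dots)$. Hence *$\mu$ determines Gaussianity if and only if $\sum s_j^{2/3}=\infty$.*

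However, $\mu$ is never probability determining. Let $(A_1,A_2,A_3)$ have a density $w$ on $(0,1)^3$, and let $G\sim N(0,\operatorname{diag}(s_j))$ be independent of it. The vector $(A_1,A_2,\sqrt{2A_3}\,G)$ satisfies Carleman's condition. Its characteristic function is

$$\Lambda_w(h)=\int e^{ia_1h_1+ia_2h_2-a_3q(h)}\,w(a)\,da .$$

Take a non-zero smooth $\chi\ge0$ with compact support in the cube. For small $\varepsilon>0$, both $1$ and $1+\varepsilon(\partial_1^3+\partial_2\partial_3)\chi$ are densities. The corresponding characteristic functions differ by $i\varepsilon p(h)\Lambda_\chi(h)$. So the two laws are distinct and have the same projections along $C_p$. □

**Example 3.6** Let $P$ be Wiener measure on $L^2[0,1]$. For odd $n\ge3$ and $0<\beta<1/2$, let

$$p(h)=\int_0^1\Big(\int_t^1(u-t)^\beta h(u)\,du\Big)^n dt .$$

The inner integral can be any smooth function compactly supported in $(0,1)$. Three non-negative such functions with disjoint supports give, after scaling, the restriction $x_1^n+x_2^n+x_3^n$. So $p$ is irreducible.

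With $g(s)=\int_s^1h$ we have $\langle\Sigma h,h\rangle=\int g^2$. As a form in $g$, $p$ has the kernel $\beta^n\int_0^1\prod_{i=1}^n(s_i-t)_+^{\beta-1}dt$, and (1) means that this kernel is square integrable. Its squared norm is $\beta^{2n}\iint c(t,t')^n\,dt\,dt'$, where

$$c(t,t')=\int_0^1(s-t)_+^{\beta-1}(s-t')_+^{\beta-1}ds\le C|t-t'|^{2\beta-1}.$$

A matching lower bound holds for $t,t'\le1/2$. Hence *one projection, with a law dissipative on $C_p$, determines Wiener measure if and only if $\beta\le(n-1)/(2n)$.* □

**Example 3.7** Theorems 3.3 and 3.4 are false in degrees 2 and 4.

For degree 2, let $\Sigma=\operatorname{diag}(j^{-3/2})$ and $A=\operatorname{diag}((-1)^jj^{-3/2})$. The form $\langle Ah,h\rangle$ is not Hilbert–Schmidt for any covariance. Yet the equal mixture of $N(0,\Sigma+A/2)$ and $N(0,\Sigma-A/2)$ has the projections of $N(0,\Sigma)$ along its zero set.

For degree 4, take $q$ as in Example 3.5 with $s_j=j^{-3/2}$. Write $w=(h_1,h_2)$ and $r(w)=h_1^4+h_2^4$, and let $p=q^2-r$. This form is indefinite, and it is irreducible because its restriction to three coordinates is a smooth plane quartic. It is not Hilbert–Schmidt for any covariance, because $\partial_3^2p=4s_3q+8s_3^2h_3^2$. Consider

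$$\phi(h)=e^{-(|w|^2+q)/2}+\varepsilon\,e^{-|w|^2/4-q/2}\Big(\cosh\frac q8-\cosh\frac{\sqrt r}8\Big).$$

The function $f(w)=e^{-|w|^2/4}\cosh(\sqrt r/8)$ is even and entire, and

$$|f(\xi+i\eta)|\le e^{-|\xi|^2/8+3|\eta|^2/8}.$$

Shifting the contour of integration shows that its inverse Fourier transform is $O(e^{-5|x|^2/8})$. Hence $e^{-|w|^2/2}-\varepsilon f(w)$ is the Fourier transform of a positive measure on $\mathbb R^2$ for small $\varepsilon>0$.

Now $\phi$ is the product of this function with $e^{-q/2}$, plus a positive combination of two Gaussian characteristic functions, and $\phi(0)=1$. So $\phi$ is the characteristic function of a law on $\ell^2$. It equals $e^{-(|w|^2+q)/2}$ on $C_p$, and to second order at the origin, but not everywhere. The law is therefore not Gaussian. □

## 4 Goodness-of-fit tests

Let $Y_1,\dots,Y_N$ be an i.i.d. sample. Let $D_N(h)$ be $\sqrt N$ times the Kolmogorov distance between the empirical law of the $\langle Y_i,h\rangle$ and the normal law with the same mean and variance. This is the normality statistic of [2] with one projection.

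**Corollary 4.1** *Let $p$ and $\mu$ be as in Theorem 3.3.*

*(a) Suppose that $p$ is not Hilbert–Schmidt for any covariance. Then, under every non-Gaussian law, $D_N(h)\to\infty$ almost surely for $\mu$-almost every $h$.*

*(b) Otherwise there is a non-Gaussian law against which every level-$\alpha$ test of Gaussianity, based on an independent direction $h\sim\mu$ and the projected sample, has power at most $\alpha$ for every $N$.*

PROOF.- In case (a), almost every projection is non-Gaussian by Theorem 3.4. It is at positive Kolmogorov distance from the normal family, which is weakly closed. The Glivenko–Cantelli theorem gives the claim. In case (b), use the two laws of Theorem 3.4. They give the same joint distribution to the direction and the projected sample. □

## 5 Appendix: Proof of Theorem 3.2

### 5.1 A lemma of Marcinkiewicz type

Fix an integer $a\ge3$. The Gould–Hopper polynomials [5] are defined by

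$$\exp(ty+t^a\theta)=\sum_{N\ge0}G_N(y,\theta)\,t^N .$$

They satisfy

$$|G_N(y,\theta)|\le t^{-N}\exp(t|y|+t^a|\theta|),\qquad t>0. \tag{3}$$

In the next lemma $\theta$ need not have exponential moments, so the series cannot be summed under the expectation.

**Lemma 5.1** *Let $X_1,X_2$ be real random variables with sub-Gaussian tails, let $\theta$ have all moments, and let $\omega_1>0>\omega_2$. Suppose that, as formal power series,*

$$\sum_NEG_N(X_i,\omega_i\theta)\,t^N=\exp(\sigma_i^2t^2/2),\qquad i=1,2 .$$

*Then $\theta=0$ almost surely.*

PROOF.- After rescaling $X_i$ and $\sigma_i$, we may assume that $\omega_1=1$ and $\omega_2=-1$. Let $k$ be even and $N=ak$. Constants below do not depend on $k$. For $\theta\ne0$,

$$G_N(y,\theta)=\frac{\theta^k}{k!}\,\Phi(y^a/\theta),\qquad \Phi(z)=\sum_{j=0}^k\binom kj\frac{j!}{(aj)!}z^j .$$

*Step 1: cancellation in $\Phi(-z)$.* By a theorem of Laguerre (see [12]), multiplying the $j$th coefficient of a real-rooted polynomial by $1/\Gamma(j+\beta)$, with $\beta>0$, preserves real-rootedness. We have

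$$\frac{j!}{(aj)!}=a^{-aj}\prod_{i=1}^{a-1}\frac{\Gamma(i/a)}{\Gamma(j+i/a)}.$$

Starting from $(1+z)^k$, we conclude that $\Phi(z)=\prod_{i=1}^k(1+z/r_i)$ with all $r_i>0$.

For $z>0$, let $J$ take the value $j$ with probability proportional to the $j$th term of $\Phi(z)$. Then $J$ is a sum of independent Bernoulli variables. With $x_i=z/r_i$, its mean and variance are

$$\lambda(z)=\sum_i\frac{x_i}{1+x_i},\qquad v(z)=\sum_i\frac{x_i}{(1+x_i)^2}.$$

The ratio of consecutive coefficients of $\Phi$ gives

$$E[aJ(aJ-1)\cdots(aJ-a+1)]=z(k-\lambda).$$

The product on the left lies between $J^a$ and $(aJ)^a$. Moreover,

$$\max(\lambda,\lambda^a)\le EJ^a\le C(\lambda+\lambda^a),$$

since the $i$th factorial moment of $J$ is at most $\lambda^i$.

Suppose that $z\le2^{-a}k^{a-1}$. Then $\lambda^a\le zk$ gives $\lambda\le k/2$, so $\lambda+\lambda^a$ is comparable to $zk$. Hence there is $L=L(a)>1$ such that $\lambda(z/L)\le\lambda(z)/2$ throughout this range. On the other hand,

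$$\lambda(z)-\lambda(z/L)=\sum_i\frac{(L-1)x_i}{(1+x_i)(L+x_i)}\le L\,v(z).$$

Thus $2v\ge\lambda/L$. For $x>0$ we have $|1-x|/(1+x)\le\exp(-2x/(1+x)^2)$. Together with Jensen's inequality, this gives

$$|\Phi(-z)|\le\Phi(z)e^{-\lambda/L}\le\Phi(z)\,Ee^{-J/L}=\Phi(e^{-1/L}z),\qquad 0<z\le2^{-a}k^{a-1}. \tag{4}$$

*Step 2: pointwise bounds.* Choose $\delta\in(0,1)$ such that

$$\rho=e^{-1/L}\Big(\frac{1+\delta}{1-\delta}\Big)^a<1 .$$

Put $u=k^{3/5}$ and $\theta_k=(4u)^ak^{1-a}=4^ak^{1-2a/5}$. Since $a\ge3$, we have $\theta_k\to0$. Let

$$W=G_N(y_1,\theta)+G_N(y_2,-\theta),$$

and suppose first that $|y_i-u|\le\delta u$ for $i=1,2$.

If $\theta\ge\theta_k$, both $z_i=y_i^a/\theta$ lie in the range of (4). Keeping only the linear term of a series with non-negative terms, we get

$$\Phi(z_1)+\Phi(-z_2)\ge\Phi(z_1)-\Phi(\rho z_1)\ge(1-\rho)kz_1/a! .$$

The case $\theta\le-\theta_k$ is symmetric. If $|\theta|<\theta_k$, we use (3) with $t=k/u$. Altogether,

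$$W\ge c\,\frac{|\theta|^{k-1}}{k!}\,\mathbf 1_{\{|\theta|\ge\theta_k\}}-(Cu/k)^N . \tag{5}$$

For arbitrary real $y$ and $\theta$ we have the cruder bound

$$G_N(y,\theta)\ge-(C|y|)^N. \tag{6}$$

This is trivial for $y=0$. If $|\theta|>k|y|^a$, then $\Phi(y^a/\theta)\ge1-\sum_{j\ge1}1/(aj)!>0$. In the remaining case, use (3) with $t=1/|y|$.

*Step 3: expectations.* Take $y_i=u+X_i$, and let $\Omega_k=\{|X_1|,|X_2|\le\delta u\}$. By hypothesis, $EW$ is the sum over $i$ of the $N$th coefficients of $\exp(ut+\sigma_i^2t^2/2)$. Evaluating these series at $t=k/u$ gives $EW\le(Cu/k)^N$.

The sub-Gaussian tails give $\|y_i\|_{2N}\le Cu$ and $\Pr(\Omega_k^c)\le C\exp(-ck^{6/5})$. By (6) and the Cauchy–Schwarz inequality, $E[W;\Omega_k^c]\ge-(Cu/k)^N$ for large $k$. Now (5) yields

$$E\big[|\theta|^{k-1};\ \Omega_k,\ |\theta|\ge\theta_k\big]\le k!\,(Cu/k)^{ak}\le(C'k^{1-2a/5})^k .$$

If $\Pr(|\theta|>\varepsilon)>0$, the left side is at least $c\,\varepsilon^{k-1}$ for large $k$. This is impossible, since $k^{1-2a/5}\to0$. □

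### 5.2 Setting and three tools

Assume the hypotheses of Theorem 3.2. We regard $Y$, restricted to $V_d$, as a random vector in $V_d$, and let $Z$ be standard Gaussian in $V_d$. Constants never depend on $d$, and limits are taken as $d\to\infty$.

By Lemma 2.1, the zeros of $p$ span $V_d$ for large $d$, so each $Y(h)$ has sub-Gaussian tails. By the same lemma, all the forms

$$M^{(l)}(h)=EY(h)^l-EZ(h)^l$$

are divisible by $p$. Let $M=M^{(m)}$ be the first of them that is not identically zero on $V_\infty$. Then $m\ge n$.

For large $d$, the multiplicity of $p|_{V_d}$ in $M|_{V_d}$ is finite and non-increasing, so it is eventually a constant $r\ge1$. We can therefore fix $V=V_{d_0}$ and write

$$M=p^rF\quad\text{on }V_\infty,$$

where $p|_V$ is irreducible and indefinite and does not divide $F|_V$. Fix $e_+,e_-\in V$ with $p(e_\pm)=\pm1$ and $M(e_\pm)\neq0$, and a ball $B\subset V$ containing both.

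For a form $f$ of degree $j$ on $V_d$ and $0\le b\le j$, let

$$|f|_b=\sup\big\{\langle f,\sigma\otimes\tau\rangle:\ \sigma\in V_d^{\otimes b},\ \tau\in V_d^{\otimes(j-b)},\ |\sigma|,|\tau|\le1\big\}.$$

Symmetric $\sigma$ and $\tau$ suffice. We have $|f|_b=|f|_{j-b}\le|f|_0=|f|$. The tensor of a product of forms is an average of permuted tensor products, so

$$|f_1\cdots f_s|_b\le\max_{b_1+\dots+b_s=b}\ \prod_i|f_i|_{b_i}. \tag{7}$$

For $f\in\{p,F,M\}$, $v\in V$ and $h\in V_d$, write $f(v+h)=\sum_jf_j(v;h)$, with $f_j$ homogeneous of degree $j$ in $h$. In particular, $p_n(v;\cdot)=p$. Define

$$[f_j]_b=\sup_{v\in B}|f_j(v;\cdot)|_b,\qquad N(j,b)=[p_j]_b+[F_j]_b,$$

$$R=\max\Big\{1,\ \max_{0<j<n}[p_j]_0^{1/j},\ \max_{0<b<n}|p|_b^{1/n}\Big\},\qquad \kappa=R^{-n}\max_{0<b<n}|p|_b\le1,$$

$$A_{a,k}=\sup\big\{\|T(Y)\|_k:\ T\text{ a polynomial on }V_d,\ \deg T\le a,\ \|T(Z)\|_2\le1\big\}.$$

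These quantities are finite and depend on $d$, and $R$ is non-decreasing in $d$. Since $Y$ and $Z$ have the same moments below order $n$,

$$A_{b,2}=1\qquad\text{for } b<n/2. \tag{8}$$

The first tool is an identity obtained by solving a Cauchy problem in polynomials. Fix $e\in\{e_+,e_-\}$ and abbreviate $p_j=p_j(e;\cdot)$, so that $p_0=p(e)=\pm1$. On polynomials $\Psi(y,x)$, with $(y,x)\in\mathbb R\times V_d$, let $I$ denote integration in $y$ from 0, and set

$$D=\sum_{j=0}^n\partial_y^{\,n-j}p_j(\partial_x),\qquad S=I^n\Big(p_0+\sum_{j=1}^nI^jp_j(\partial_x)\Big)^{-1}.$$

The inverse is given by a geometric series. It terminates on each polynomial, since the sum lowers the degree in $x$. Put

$$\Delta[\Psi]=E\Psi(Y(e),Y)-E\Psi(Z(e),Z).$$

**Lemma 5.2** *For every polynomial $\Psi$, $\Delta[\Psi]=\Delta[SD\Psi]$.*

PROOF.- Since $DS$ is the identity, it suffices to show that $D\Psi=0$ implies $\Delta[\Psi]=0$. In that case $f(x)=\Psi(\langle x,e\rangle,x)$ satisfies $p(\partial)f=0$, and so does each of its homogeneous components. For a component $g$ of degree $l$,

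$$Eg(Y)-Eg(Z)=\frac1{l!}M^{(l)}(\partial)g=0,$$

because $p$ divides $M^{(l)}$. □

When $\Psi=y^iT(x)^k$ and $T$ has bounded degree, $SD\Psi$ is a finite linear combination, with coefficients independent of $d$, of powers of $y$ multiplied by expressions

$$p_{j_1}(\partial)\cdots p_{j_s}(\partial)\,T^k,\qquad 1\le j_1,\dots,j_s\le n. \tag{9}$$

Regard $p_{j_i}$ as a *vertex* with $j_i$ *legs*. Leibniz's rule expands (9) into one term for each assignment of the legs to the $k$ copies of $T$. We call these terms *diagrams*.

**Lemma 5.3** *Order the copies of $T$ in any way. In a given diagram, let copy $c$ receive $l_c$ legs. Let $b_i\ge1$ be the number of legs that vertex $i$ sends to the first copy it meets. Then the diagram is bounded at $x$, in absolute value, by*

$$\prod_i|p_{j_i}|_{b_i}\ \prod_c|\nabla^{l_c}T(x)| .$$

PROOF.- Build the contraction by going through the copies in order. At copy $c$, first contract the tensor built so far with $\nabla^{l_c}T(x)$ along their common indices, if any. By the Cauchy–Schwarz inequality, this multiplies the Hilbert–Schmidt norm by at most $|\nabla^{l_c}T(x)|$. Then attach each vertex whose first copy is $c$. Such a vertex acts on $b_i$ indices as an operator of norm $|p_{j_i}|_{b_i}$. At the end all indices have been contracted. □

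The third tool transfers bounds from $M$ to its factor $p$, by the linearization used in Hensel's lemma.

**Lemma 5.4** *For $1\le j\le n$ and $0\le b\le j$,*

$$N(j,b)\le C A_{b,2}A_{j-b,4}+C\max\prod_{i=1}^sN(j_i,b_i).$$

*The maximum is over $s\ge2$, $j_i\ge1$ and $0\le b_i\le j_i$ with $\sum j_i=j$ and $\sum b_i=b$. It is absent if $j=1$.*

PROOF.- For symmetric $\sigma,\tau$ of orders $b$ and $j-b$,

$$\langle M_j(v;\cdot),\sigma\otimes\tau\rangle=\binom mj\Delta\big[\langle x,v\rangle^{m-j}\sigma(x)\tau(x)\big].$$

Since $\Delta$ vanishes on polynomials of degree below $m$, we may replace $\sigma,\tau$ on the right by $H_\sigma,H_\tau$. Hölder's inequality and (2) give $[M_j]_b\le CA_{b,2}A_{j-b,4}$.

The part of degree $j$ in $h$ of the identity $M(v+h)=p(v+h)^rF(v+h)$ reads

$$M_j=r\,p(v)^{r-1}F(v)\,p_j+p(v)^rF_j+\Pi .$$

Here $\Pi$ is a sum of products of at least two of the $p_i,F_i$ with $i\ge1$, with coefficients bounded on $B$. It is estimated by (7).

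Consider the linear map

$$(\alpha,\beta)\mapsto rp^{r-1}F\alpha+p^r\beta$$

on pairs of polynomials on $V$ with $\deg\alpha<n$ and $\deg\beta\le m$. It is injective, because $p|_V$ is irreducible of degree $n$ and does not divide $F|_V$. Its domain is a fixed finite-dimensional space, so it is bounded below for the supremum norms on $B$. Apply this to $\alpha(v)=\langle p_j(v;\cdot),\sigma\otimes\tau\rangle$ and $\beta(v)=\langle F_j(v;\cdot),\sigma\otimes\tau\rangle$, and take suprema over $\sigma$ and $\tau$. □

### 5.3 Moment bounds and limits

Minkowski's inequality, applied to the sum of the squared entries of $\nabla^lT$, together with (2), gives

$$\big\|\,|\nabla^lT(Y)|\,\big\|_k\le CA_{a-l,k}\,\|T(Z)\|_2,\qquad \deg T\le a,\quad 1\le l\le a,\quad k\ge2. \tag{10}$$

**Lemma 5.5** *(a) For $0<a<n$ and every $k$, $A_{a,k}=O(R^a)$. If $R\to\infty$ and $\kappa\to0$, then $A_{a,k}=o(R^a)$.*

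*(b) If $1\le j\le n$, $0\le b\le j$, $b<n/2$ and $(j,b)\ne(n,0)$, then $N(j,b)=O(R^{j-b})$.*

PROOF.- We prove (a) by induction on $a$, starting from $A_{0,k}=1$. Let $\deg T\le a$ and $\|T(Z)\|_2\le R^{-a}$. By (10) and the induction hypothesis, all moments of $R^l|\nabla^lT(Y)|$ are bounded for $l\ge1$. The same holds for $Z$ by (2).

Apply Lemma 5.2 to $\Psi=T^k$, with $k$ even. Since $D\Psi=p(\partial)T^k$, each diagram in $SD\Psi$ has a vertex with $n$ legs. In a non-zero diagram every such vertex has $0<b_i<n$, because $a<n$. By Lemma 5.3, the diagram is bounded by

$$\kappa\prod_cR^{l_c}|\nabla^{l_c}T|,$$

and at least one $l_c$ is positive. Hölder's inequality gives

$$\|T(Y)\|_k^k\le CR^{-ak}+C\kappa\big(1+\|T(Y)\|_k^{k-1}\big). \tag{11}$$

Both assertions in (a) follow.

Part (b) follows by induction on $j$ from Lemma 5.4, (8) and (a). □

**Lemma 5.6** *(a) If $R\to\infty$ and $n=2a$ with $a\ge3$, then $A_{a,k}=o(R^a)$ for every $k$.*

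*(b) If $R$ is bounded, then $\big|\,p|_{V_d}\big|$ is bounded.*

PROOF.- We treat the two parts together. In (a), let $T=T_d$ be any sequence of polynomials with $\deg T\le a$ and $\|T(Z)\|_2\le R^{-a}$. In (b), suppose that $|p|\to\infty$, put $a=n$, and let $T=H_p/(n!\,|p|^2)$, so that $p(\partial)T=1$. In both cases $\|T(Z)\|_2\to0$.

Call a vertex *complete* if it sends exactly $a$ legs to each copy that it meets.

*Step 1. All moments of $T(Y)$ are bounded. Each diagram with an incomplete vertex tends to zero in every $L^k$, under both $Y$ and $Z$.*

In (a), the first claim is Lemma 5.5(a). In a non-zero diagram no copy receives more than $a$ legs. So an incomplete vertex $p_j$ sends $b$ legs to some copy, with $0<b<n/2$. Put that copy first in Lemma 5.3. By Lemma 5.5(b), this vertex contributes $O(R^{j-1})$, while every other vertex $p_{j_i}$ contributes at most $R^{j_i}$. By (10), the diagram is $O(1/R)$ in every $L^k$.

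In (b), Lemma 5.5(a) and (10) show that $|\nabla^lT|\to0$ in every $L^k$ for $l\ge1$. In a non-zero diagram, a complete vertex occupies one copy by itself and contributes the factor $p(\partial)T=1$. Remove these vertices and their copies. Each remaining vertex contributes a bounded factor in Lemma 5.3. The argument for (11) now gives

$$\|T(Y)\|_k^k\le C\big(1+\|T(Y)\|_k^{k-1}\big)$$

for even $k$, which proves the first claim. If there is an incomplete vertex, some factor $|\nabla^lT|$ with $l\ge1$ remains. This proves the second claim.

*Step 2: the limiting identity.* For $1\le i\le n/a$, let

$$c_i=\frac1{i!}\,p_{ia}(\partial)T^i,\qquad\text{and let } c_0=p(e).$$

The $c_i$ are constants, bounded in $d$. In (a) this follows from Lemma 5.3 and (2). In (b), $c_1=1$.

In a non-zero diagram whose vertices are all complete, the vertices occupy disjoint sets of copies. A vertex with $ia$ legs, summed over its assignments to a given set of $i$ copies, contributes $i!\,c_i$. Counting the choices of these sets, we find that the sum of all such diagrams in (9) is computed by the following rule:

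- replace $T^k$ by $\theta^k$;
- replace $p_j(\partial)$ by $c_i\partial_\theta^{\,i}$ if $j=ia$, and by 0 if $a$ does not divide $j$;
- evaluate the result at $\theta=T$.

Let $\bar D_d$ and $\bar S_d$ be obtained from $D$ and $S$ by this substitution. Thus $\bar D_d=\sum_ic_i\,\partial_y^{\,n-ia}\partial_\theta^{\,i}$. By Lemma 5.2 and Step 1, every fixed polynomial $G(y,\theta)$ satisfies

$$\Delta[G(y,T)]=\Delta[(\bar S_d\bar D_dG)(y,T)]+o(1).$$

Pass to a subsequence along which the $c_i$ converge for both choices of $e$, and along which $(Y(e_+),Y(e_-),T(Y))$ converges in law to some $(X_+,X_-,\theta)$. All moments converge as well. From now on $c_i$ and $\bar D$ denote the limits. If $\bar DG=0$, the coefficients of $\bar S_d\bar D_dG$ tend to zero. Hence, for $e=e_\pm$,

$$\bar DG=0\quad\Longrightarrow\quad EG(X_\pm,\theta)=EG(Z(e_\pm),0). \tag{12}$$

Let $\omega$ be a real root of $\sum_ic_i\omega^i$. Then $\bar D$ annihilates $\exp(ty+t^a\omega\theta)$, and hence each $G_N(y,\omega\theta)$. So (12) gives

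$$\sum_NEG_N(X_\pm,\omega\theta)\,t^N=\exp(|e_\pm|^2t^2/2). \tag{13}$$

*Step 3: conclusion.* In (b), the equation for $\omega$ is $\pm1+\omega=0$. Thus (13) holds for $X_+$ with $\omega=-1$, and for $X_-$ with $\omega=1$. Lemma 5.1 gives $\theta=0$. Then (13) says that $Y(e_+)$ has the moments of $Z(e_+)$. This contradicts $M(e_+)\ne0$.

In (a), the equation is $p(e)+c_1\omega+c_2\omega^2=0$, and $c_2$ does not depend on $e$.

- If $c_2=0$, then $\bar D\theta^2=0$, and (12) gives $\theta=0$.
- If $c_2\ne0$, choose $e$ so that $p(e)c_2<0$. There are two real roots of opposite signs, and Lemma 5.1, with $X_1=X_2$, gives $\theta=0$.

The argument applies to every subsequence of every admissible sequence $T_d$. Hence $\|T_d(Y)\|_k\to0$ for all such sequences, which is (a). □

### 5.4 End of the proof

We show that $R$ is bounded. Suppose instead that $R\to\infty$. Lemma 5.5(b) and the symmetry $|p|_b=|p|_{n-b}$ give

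$$|p|_b=O(R^{n-1})\qquad\text{for }0<b<n,\ b\ne n/2 .$$

If $n$ is odd, this proves that $\kappa\to0$.

Now let $n=2a$, so that $a\ge3$. For $j<a$, Lemma 5.5(b) gives $N(j,0)=N(j,j)=O(1)$. Lemmas 5.4 and 5.6(a) then give $N(a,0)=o(R^a)$. Apply Lemma 5.4 to $N(n,a)$. Its first term is $o(R^n)$ by Lemma 5.6(a). In each product of its second term, every factor satisfies

$$N(j_i,b_i)\le N(j_i,0)=O(R^{j_i}).$$

At least one factor has $j_i\le a$, and that factor is $o(R^{j_i})$. Hence $|p|_a=o(R^n)$, and again $\kappa\to0$.

By Lemma 5.5(a), $A_{j,4}=o(R^j)$ for $0<j<n$. Induction on $j$ in Lemma 5.4, with $b=0$, gives $N(j,0)=o(R^j)$ for these $j$. Every term in the maximum defining $R$ is therefore $o(R)$, which is absurd.

So $R$ is bounded. Lemma 5.6(b) gives the first conclusion of Theorem 3.2, and the bound $A_{1,4}=O(R)$ gives the second. □
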